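# A Short Proof of the Fan-KKM Theorem on Hadamard Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rahimi, Farajzadeh and Vaezpour extended Fan's 1984 KKM theorem to Hadamard manifolds of sectional curvature −1. We prove their theorem on every Hadamard manifold by one application of Brouwer's theorem to a cube. No earlier KKM lemma and no compactness of convex hulls is used. The theorem says that the values of a KKM map on a convex set have a common point if they are closed in the manifold and their intersection over some nonempty compact convex subset is bounded. Relatively closed values are allowed if that intersection is compact, and an example shows that boundedness is then not enough. As an application, an equilibrium theorem with a compact convex coercivity set is deduced.

**Key Words and Phrases:** KKM map, Hadamard manifold, Brouwer's fixed point theorem, equilibrium problem.

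**2020 Mathematics Subject Classifications:** 47H10, 49J40, 90C33, 53C22

---

## 1. Introduction

Given a set $K$ and a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem asks for a point $x\in K$ with $f(x,y)\ge0$ for all $y\in K$. Minimization problems, variational inequalities and Nash equilibria all take this form [1]. A solution is a common point of the sets $\{x:f(x,y)\ge0\}$, so existence is usually derived from an intersection theorem.

The basic theorem of this kind is the 1929 lemma of Knaster, Kuratowski and Mazurkiewicz [11]. In 1961, Fan [7] carried it to topological vector spaces, assuming that one of the sets is compact. In 1984 he required only that the sets indexed by a compact convex set have compact intersection [8]; see [15] for later developments. The 1961 version was proved on Hadamard manifolds by Colao et al. [4] and in Hadamard spaces by Kumam and Chaipunya [13]. In 2017, Rahimi, Farajzadeh and Vaezpour [16, Theorem 4] obtained the 1984 version in constant curvature −1.

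The proof in [16] has two layers. The first uses hyperbolic geometry to show that convex hulls of compact sets are compact, and so reduces the problem to the lemma of [4]. The second is that lemma itself. To prove such a lemma, one maps a simplex into the space by iterated geodesics, shows that the map is continuous, and applies the classical KKM lemma to the preimages of the sets. Continuity needs its own argument, because the geodesic parameters are quotients of barycentric coordinates whose denominators vanish on some faces.

The first layer can be shortened. For a closed domain, one may replace the convex hull by the part of the domain in a large closed ball, but the second layer remains. In curvature −1, one may also pass to the Klein model, but this leaves Fan's linear theorem to be proved, with the same two layers.

In this paper both layers are replaced by a single fixed point argument, which rests on two observations.

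- If weights are divided by their *maximum*, rather than their sum, they serve directly as geodesic parameters. One parameter equals 1, and that step erases the starting point. No simplex has to be parametrized, and no denominator vanishes.
- The compact set in which the argument takes place *need not be convex*, provided that the points of the coercivity set are visited first.

The ingredients have precedents. Applying Brouwer's theorem to normalized distances from the sets is the standard way to prove the linear KKM lemma; see [6]. Iterated geodesics appear in [4, 13, 16], and belong to the general scheme of Horvath [10]. The closest earlier argument is [13, Lemma 3.2 and Theorem 3.3], which uses compact iterated cones over a point, together with a simplex, for the 1961 version. Composed paths with parameters in a cube were used by Llinares [14], and coefficients with maximum 1 are familiar from $\mathbb B$-convexity [3]. Our contribution is to combine these devices, through the two observations above, into a direct proof of the 1984 version.

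Section 2 recalls the standard facts that we use. Section 3 proves the KKM theorem, recovers the statements of [16], and treats the equilibrium problem. It also shows that the word "closed" in [16, Theorem 4] must mean closed in the manifold when the domain is not itself closed.

## 2. Preliminaries

Throughout, $M$ is a Hadamard manifold, that is, a finite dimensional, complete, simply connected Riemannian manifold of nonpositive sectional curvature. Its distance is denoted by $d$.

**Proposition 1.** *[5, Chapter 7], [2, Part II]. For every $x\in M$, the map $\exp_x:T_xM\to M$ is a diffeomorphism (Cartan-Hadamard). Closed bounded subsets of $M$ are compact (Hopf-Rinow). Every open or closed ball contains the geodesic segment between any two of its points.*

The geodesic segment from $x$ to $y$ is therefore unique, and is given by
$$\gamma(x,y;t)=\exp_x\left(t\exp_x^{-1}y\right),\qquad 0\le t\le1 .$$
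It satisfies $\gamma(x,y;0)=x$ and $\gamma(x,y;1)=y$.

The map $\gamma$ is jointly continuous. Indeed, $(x,v)\mapsto(x,\exp_xv)$ is a smooth bijection from $TM$ to $M\times M$ whose differential is block triangular with invertible diagonal blocks. Hence its inverse $(x,y)\mapsto\exp_x^{-1}y$ is smooth.

**Definition 1.** *A set $C\subseteq M$ is convex if $\gamma(x,y;t)\in C$ for all $x,y\in C$ and $t\in[0,1]$. The smallest convex set containing a set $A$ is denoted by $co(A)$.*

**Definition 2.** *Let $K\subseteq Y\subseteq M$. A map $F:K\to2^Y$ is a KKM map if $co(A)\subseteq\bigcup_{x\in A}F(x)$ for every nonempty finite set $A\subseteq K$.*

In particular $x\in F(x)$, so a KKM map has nonempty values.

**Proposition 2.** *(**Brouwer**; see [11]). Every continuous map of the cube $[0,1]^r$ into itself has a fixed point.*

## 3. Main results

We begin with a notation for moving towards several points in turn.

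**Definition 3.** *For $c\in M$, $z=(z_1,\dots,z_r)\in M^r$ and $t\in[0,1]^r$, put*
$$p_0=c,\qquad p_i=\gamma(p_{i-1},z_i;t_i)\quad(1\le i\le r),\qquad P_z(c,t)=p_r .$$

The map $P_z$ is continuous, being a composition of continuous maps. The point $P_z(c,t)$ lies in every convex set that contains $c,z_1,\dots,z_r$.

**Lemma 1.** *If $\max_it_i=1$, then $P_z(c,t)\in co(\{z_i:t_i>0\})$.*

*Proof.* If $t_j=1$, then $p_j=z_j$ belongs to this convex hull. Each later step either does not move or moves along a geodesic towards a point of the hull. ◄

### 3.1. Fan's KKM theorem on Hadamard manifolds

We state the theorem in the form used by Fan [8], so that closed and relatively closed values are treated together.

**Theorem 1.** *Let $Y$ be a convex subset of a Hadamard manifold $M$, and let $K\subseteq Y$. Assume that $F:K\to2^Y$ has the following properties:*

*(i) each $F(x)$ is closed in $Y$;*

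*(ii) $F$ is a KKM map;*

*(iii) there is a nonempty set $B\subseteq K$, contained in a compact convex set $C\subseteq Y$, such that $N=\bigcap_{b\in B}F(b)$ is compact.*

*Then*
$$\bigcap_{x\in K}F(x)\neq\emptyset .$$

*Proof.* Suppose that the intersection is empty. Since $N$ is compact, there are $x_1,\dots,x_n\in K$ such that $E=F(x_1)\cap\dots\cap F(x_n)$ does not meet $N$. The set
$$L=P_{(x_1,\dots,x_n)}\left(C\times[0,1]^n\right)$$
is a compact subset of $Y$. The compact set $L\cap E$ does not meet $\bigcap_{b\in B}F(b)$, so there are $b_1,\dots,b_m\in B$, with $m\ge1$, such that
$$L\cap F(b_1)\cap\dots\cap F(b_m)\cap E=\emptyset. \tag{1}$$

Put $z=(b_1,\dots,b_m,x_1,\dots,x_n)$, in this order, and for $t\in[0,1]^{m+n}$ define
$$\varphi(t)=P_z(b_1,t),\qquad \delta_i(t)=d\left(\varphi(t),F(z_i)\right).$$
The first $m$ steps in the construction of $\varphi(t)$ stay in $C$, so $\varphi(t)\in L$. By (1) and (i), at least one $\delta_i(t)$ is positive. Hence
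$$t\longmapsto\frac{\left(\delta_1(t),\dots,\delta_{m+n}(t)\right)}{\max_i\delta_i(t)}$$
is a continuous map of the cube into itself. By Proposition 2, it has a fixed point $t$. Then $\max_it_i=1$, so Lemma 1 and (ii) give
$$\varphi(t)\in co(\{z_i:t_i>0\})\subseteq\bigcup_{i:\,t_i>0}F(z_i).$$
But $t_i>0$ implies $\delta_i(t)>0$, and hence $\varphi(t)\notin F(z_i)$. This is a contradiction. ◄

In curvature −1, case (a) of the next corollary gives the main theorem of [16] (Theorem 4 there), and case (b) gives [16, Corollary 1]. The set $K$ does not have to be a submanifold.

**Corollary 1.** *Let $K$ be a convex subset of a Hadamard manifold $M$, let $F:K\to2^K$ be a KKM map, and let $B\subseteq K$ be nonempty, compact and convex. Assume one of the following:*

*(a) the values of $F$ are closed in $M$, and $\bigcap_{x\in B}F(x)$ is contained in a bounded set;*

*(b) the values of $F$ are closed in $K$, and $\bigcap_{x\in B}F(x)$ is compact.*

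*Then $\bigcap_{x\in K}F(x)\ne\emptyset$.*

*Proof.* Apply Theorem 1 with $C=B$. In case (a), take $Y=M$; the set $N$ is closed and bounded, hence compact. In case (b), take $Y=K$. ◄

The statement of [16, Theorem 4] does not specify whether the values are closed in $M$ or in $K$. Its proof applies the Hopf-Rinow theorem to $K$, and so treats $K$ as complete, that is, as closed in $M$. For closed $K$ the two readings agree, and case (a) covers both. For every other convex $K$ the second reading is false, as the next example shows. Thus case (a) loses nothing.

**Example 1.** *Let $K\subseteq M$ be convex and not closed. Choose $q\in\overline K\setminus K$ and put*
$$F(x)=\{p\in K:d(p,q)\le d(x,q)\}.$$
*These sets are bounded, convex and closed in $K$. If $x$ is a point of a finite set $A\subseteq K$ that is farthest from $q$, then $co(A)\subseteq F(x)$. So $F$ is a KKM map, and any singleton can serve as $B$. However, a common point of all the values would have distance $0$ from $q$, and $q\notin K$.*

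**Remark 1.** *In case (a), $B$ may be any nonempty bounded subset of $K$. It suffices to take for $C$ a closed ball containing $B$.*

**Remark 2.** *The proof of Theorem 1 uses only the metric, the continuity of $\gamma$, and the values of $\gamma$ at $t=0$ and $t=1$. It is therefore valid without change in every CAT(0) space, where $\gamma$ is continuous by [2, Proposition II.1.4]. In such spaces one cannot in general enlarge $B\cup\{x_1,\dots,x_n\}$ to a compact convex set, since even three points can have a noncompact closed convex hull [9].*

**Remark 3.** *An input of the strength of Proposition 2 cannot be avoided. When $Y$ is a Euclidean simplex and $K$ is its vertex set, Theorem 1 is the classical KKM lemma, which implies Brouwer's theorem [11].*

We now deduce the equilibrium theorem by the usual argument, as in [4, 16].

**Theorem 2.** *Let $K$ be a nonempty convex subset of a Hadamard manifold $M$, and let $f:K\times K\to\mathbb R$ satisfy the following conditions:*

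*(i) $f(x,x)\ge0$ for all $x\in K$;*

*(ii) $\{y\in K:f(x,y)<0\}$ is convex for all $x\in K$;*

*(iii) $f(\cdot,y)$ is upper semicontinuous on $K$ for all $y\in K$;*

*(iv) there is a convex set $B\subseteq M$ such that $B\cap K$ is compact and every $x\in K\setminus B$ satisfies $f(x,y)<0$ for some $y\in B\cap K$.*

*Then some $x_0\in B\cap K$ satisfies $f(x_0,y)\ge0$ for all $y\in K$.*

*Proof.* By (iii), the sets $G(y)=\{x\in K:f(x,y)\ge0\}$ are closed in $K$. Let $A\subseteq K$ be finite and nonempty, and suppose that $x\in co(A)$ belongs to no $G(y)$ with $y\in A$. The convex set in (ii) then contains $A$, and hence contains $x$, contrary to (i). So $G$ is a KKM map.

The compact convex set $B\cap K$ is nonempty, by (iv) and because $K\ne\emptyset$. Again by (iv), $\bigcap_{y\in B\cap K}G(y)$ is a closed subset of $B\cap K$, so it is compact. Corollary 1(b) gives a point $x_0\in\bigcap_{y\in K}G(y)\subseteq B\cap K$. ◄

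**Remark 4.** *In [16, Theorem 5], $B$ is assumed compact, and the compactness of $B\cap K$ is used in the proof. It does follow when $K$ is closed or $B\subseteq K$, but in general it has to be assumed. For example, let $K$ be an open ball, $B$ its closure and $q$ a point of its boundary. Then $f(x,y)=d(y,q)-d(x,q)$ satisfies all the other hypotheses and has no equilibrium point.*

**Remark 5.** *We make no claim about the further application to mixed variational inequalities in [16, Theorem 6]. The argument given there assumes that the functions $y\mapsto\langle u,\exp_x^{-1}y\rangle$ are affine, and this holds for all $u\in T_xM$ only when $M$ is flat [12, Theorem 2.1].*
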